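# Optimal Rates for Nonparametric Triangular Models with Several Endogenous Regressors and Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax $L^2$ rate for the structural function in the additive nonparametric triangular model with $d$ endogenous regressors. The reduced form is unknown, and the instruments may have different strengths in different unknown directions. The rate is an explicit function of all $d$ concentration parameters, and it is attained whenever the smallest of them diverges. We assume a density bounded above and below on a compact convex support, a local rank condition, and structural and reduced-form smoothness $s$ and $s_1$ with $s>d$ and $d_z/s_1+(d+2)/(2s)<1$, where $d_z$ is the number of instruments.

When $q$ directions are weak with concentration parameter $N$ and the others are strong, the rate is the regression rate $n^{-s/(2s+d)}$ plus a weak instrument term. That term is $N^{-1/2}$ for $q=1$, $(\log N/N)^{1/2}$ for $q=2$, and $N^{-s/(2s+q-2)}$ for $q\ge3$. The sum of the structural and control functions can be estimated at the regression rate, with no weak instrument term.

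*Keywords:* Triangular models, control functions, weak instruments, minimax rates, generated regressors.
*JEL Classification Numbers:* C14, C36.

# 1 Introduction

In linear instrumental variables (IV) models, the strength of the instruments is summarized by a concentration matrix. Its smallest eigenvalue determines how fast the coefficient vector can be estimated; see Staiger and Stock (1997) and Stock and Yogo (2005). With a nonparametric structural function and several endogenous regressors, it turns out that the other eigenvalues matter too.

We work in the triangular model of Newey, Powell and Vella (1999), where $y=g_0(x)+\varepsilon$, $x=\Pi_0(z)+v$, and $\lambda_0(v)=E[\varepsilon|v]$ is the control function. Han (2012) introduced weak instruments into this model by letting $\Pi_0$ flatten at the rate $n^{-\delta}$. His Theorems 6.1 and 6.3 bound the $L^2$ errors of penalized series estimators of $h_0=g_0+\lambda_0$ and of $g_0$. Optimized over the tuning parameters, both bounds are

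$$n^{\delta}\left(n^{-s/(2s+d)}+n^{-s_1/(2s_1+d_z)}\right). \tag{1.1}$$

His conditions require $\delta<1/4$, and he gives no lower bound. His footnote 9 raises the case of unequal strengths. (The work was published as Han (2020). Numbers and conditions quoted here refer to the 2012 version.)

This paper makes three contributions, under the support, rank and smoothness conditions of Sections 3 and 5.1. First, we replace (1.1) by matching upper and lower bounds for $g_0$. They hold for every $d$ and every configuration of diverging concentration parameters, which in Han's setting means every $\delta<1/2$. Second, we attain the bound without knowing the reduced form, the strengths or the weak directions, although the lower bound applies even when these are known. Third, we remove both the factor $n^\delta$ and the first-stage term from the rate for $h_0$. For rougher reduced forms we prove an upper bound that still improves on (1.1), but we do not show that it is sharp.

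The closest precedent is Jiang, Fan and Fan (2010). For an additive regression whose observed scalar covariates differ by a term of size $\rho$, they estimate a derivative, integrate it, and obtain a pointwise standard error of order $(n\rho^2)^{-1/2}$. Our case of one weak direction reflects their finding. Our main concern is with two or more weak directions, where this parametric term is no longer attainable. Han, Lane and Sokullu (2026) derive minimax rates under weak instruments in the scalar nonparametric IV model, where the nontrivial eigenvalues of the operator share a factor $n^{-2\delta}$. That model rests on a different orthogonality condition, and in ours the loss of information varies with frequency and direction. Wahl (2014) bounds the risk for one additive component with observed covariates through the minimal angle between the component spaces, an angle that vanishes under weak instruments. The change in behavior at dimension two is familiar from estimation with noisy differences on lattices (Barooah and Hespanha (2007)).

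Sections 2 and 3 describe the model and define instrument strength. Section 4 constructs the estimator, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

# 2 Model

Let $x\in\mathbb R^d$ and $z\in\mathcal Z=[0,1]^{d_z}$ satisfy

$$y=g_0(x)+\varepsilon,\qquad x=\Pi_0(z)+v,\qquad E[\varepsilon|v,z]=\lambda_0(v),\qquad E[v|z]=0. \tag{2.1}$$

As in Han's rate theorems, there are no included exogenous regressors. With $h_0(x,v)=g_0(x)+\lambda_0(v)$, we have $y=h_0(x,v)+\eta$ and $E[\eta|x,z]=0$.

We use Han's two $L^2$ losses,

$$\|h\|_2^2=E[h(x,v)^2],\qquad \|g\|_\circ^2=\operatorname{var}(g(x)).$$

The second ignores the level of $g_0$, which is not identified. Neither is trimmed.

Throughout, $s$ and $s_1$ are positive integers and $0<b\le1\le B$ are constants. The distribution of the data may change with $n$, but these do not. We write $\mathbb B(v,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $|E|$ for the Lebesgue measure of a set. The space $L^2(E)$ refers to Lebesgue measure, and $H^s$ is the $L^2$-Sobolev space on $\mathbb R^d$.

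# 3 Weak Identification

We localize the reduced form by a matrix.

**Assumption L (Localization)** *$\Pi_0(z)=\mu+A\tilde\Pi(z)$, where $|\mu|\le B$ and the $d\times d$ matrix $A$ has singular values $0<\rho_1\le\dots\le\rho_d\le1$. For every Borel set $E\subset\mathbb B_b$, $\Pr[\tilde\Pi(z)\in E]\ge|E|/B$.*

The last requirement quantifies Han's local rank condition. Suppose a fixed continuously differentiable $\tilde\Pi$ has a Jacobian of rank $d$ at an interior point, and the density of $z$ is bounded below. By the implicit function theorem, the requirement then holds for some $b$ and $B$ after recentering. Han's localization, without the remainder that he drops in his proofs, is the case $A=n^{-\delta}I$.

Define the *concentration parameters* $N_j=n\rho_j^2$. Under our assumptions they equal the eigenvalues of $n\operatorname{var}(\Pi_0(z))$ up to constant factors. For integers $J\ge1$, let

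$$V_n(J)=\sum_{k\in\{0,\dots,J-1\}^d\setminus\{0\}}\left(\frac1n+\frac1{N_1k_1^2+\dots+N_dk_d^2}\right),\qquad r_n^2=\min_{J\ge1}\{J^{-2s}+V_n(J)\}. \tag{3.1}$$

We will show that $r_n$ is the minimax rate. Let $J_n$ be the largest $J$ with $V_n(J)\le J^{-2s}$. Since $V_n$ is increasing and $V_n(1)=0$,

$$(J_n+1)^{-2s}\le r_n^2\le2J_n^{-2s},\qquad J_n\le(2n)^{1/(2s+d)}. \tag{3.2}$$

# 4 Estimation

## 4.1 Multicollinearity at Each Frequency

An informal calculation explains (3.1). Add a wave $\phi_k$ of frequency $k$ to $g_0$, and subtract $\phi_k(\mu+\cdot)$ from $\lambda_0$. The regression function changes by

$$\phi_k(\mu+v+A\tilde\Pi(z))-\phi_k(\mu+v).$$

In coordinates given by the left singular vectors of $A$, the mean square of this change is about $\min\{1,\sum_j\rho_j^2k_j^2\}$. The coefficient of $\phi_k$ should therefore be estimable with variance equal to the summand in (3.1). A bound that uses only the smallest eigenvalue of the second moment matrix assigns the worst of these variances to every frequency.

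There are two obstacles to a proof. The model is not diagonal in any known basis, because the support has a boundary and the density need not be smooth. Also, the first-stage error in a strong direction can exceed the entire signal in a weak one. Lemmas 7.2 and 7.6 deal with these in turn.

## 4.2 Penalized Estimation with Resmoothing

Split the sample into $d+3$ equal blocks $I_0,\dots,I_{d+2}$. Here and in the proof of the upper bound, $n$ denotes the block size, which changes the rates only by constant factors. Let $\tau_*=n^{-2s/(2s+d)}$, and let $a$ be the exponent in Assumption D below. The leading case is $a=1/2$.

**Step 1 (Strengths and directions).** Divide $\mathcal Z$ into $m_0^{d_z}$ equal cubes, where $m_0$ is a large constant. On $I_0$, average $x$ within each cube, and let $\hat\Sigma$ be the unweighted covariance matrix of these averages. Let $\hat\rho_1^2\le\dots\le\hat\rho_d^2$ be its eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $\hat N_j=n\hat\rho_j^2$, and define $\hat J$ as $J_n$ with $\hat N_j$ in place of $N_j$.

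**Step 2 (Reduced form).** For $j=1,\dots,d$, let $m_j=\lceil\hat N_j^{a/s_1}\rceil$. On $I_j$, regress $e_j'x$ on piecewise polynomials in $z$ of degree less than $s_1$, using $m_j^{d_z}$ equal cubes. Call the fit $\hat\Pi_j$, and set $\hat\Pi=\sum_j\hat\Pi_je_j$ and $\hat v_i=x_i-\hat\Pi(z_i)$.

**Step 3 (Penalized regression).** Let $\hat\theta_\tau=(\hat G_\tau,\hat\Lambda_\tau)$ minimize

$$\frac1n\sum_{i\in I_{d+1}}\{y_i-G(x_i)-\Lambda(\hat v_i)\}^2+\tau\left(\|G\|_{H^s}^2+\|\Lambda\|_{H^s}^2\right).$$

This is a kernel ridge regression. The estimator of $h_0$ is $\hat h(x,v)=\hat G_{\tau_*}(x)+\hat\Lambda_{\tau_*}(v)$.

**Step 4 (Resmoothing).** Let $\{p_l\}$ be an orthonormal basis of the polynomials of degree less than $s$ in $L^2(\mathbb B_b)$. Define

$$S_J\Lambda(w)=\int_{\mathbb B_b}\Lambda\left(w+\frac{t-w}{J}\right)\sum_lp_l(w)p_l(t)\,dt. \tag{4.1}$$

Take the lightly penalized fit $\hat\Lambda_{1/n}$, and let $\hat\lambda$ be $S_{\hat J}\hat\Lambda_{1/n}$ minus its average over $\mathbb B_b$.

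**Step 5 (Structural function).** Let $\hat g$ minimize

$$\frac1n\sum_{i\in I_{d+2}}\{y_i-\hat\lambda(\hat v_i)-G(x_i)\}^2+\tau_*\|G\|_{H^s}^2.$$

If a step is undefined, set the estimators to zero. The procedure uses $s$, $s_1$, $a$, $b$ and $B$. It does not use $A$ or the support of $v$.

Resmoothing an undersmoothed additive fit follows Horowitz, Klemelä and Mammen (2006) and Wahl (2014). Undersmoothing on separate subsamples is in the spirit of Newey and Robins (2018).

# 5 Rate of Convergence

## 5.1 Assumptions

**Assumption A (Random sample)** *The observations are i.i.d. from (2.1), and $E[\eta^2|x,z]\le B$.*

**Assumption B** *The support of $(z,v)$ is $\mathcal Z\times\mathcal V$, where $\mathcal V$ is compact and convex with $\mathbb B_{2b}\subset\mathcal V\subset\mathbb B_B$. On this set, $(z,v)$ has a density between $1/B$ and $B$.*

Convexity of $\mathcal V$ is an addition to Han's Assumption B. We assume neither independence of $z$ and $v$ nor smoothness of their density.

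**Assumption C** *$g_0$ and $\lambda_0$ have extensions to $\mathbb R^d$ with $H^s$ norm at most $B$. The function $\tilde\Pi$ and its derivatives up to order $s_1$ are continuous and bounded by $B$.*

**Assumption D** *$s>d$, and with $\gamma=(d+2)/(4s)$ the exponent $a$ satisfies*

$$\gamma<a\le\tfrac12,\qquad a(1+d_z/s_1)<1-\gamma.$$

The choice $a=1/2$ is admissible exactly when

$$s>d\qquad\text{and}\qquad\frac{d_z}{s_1}+\frac{d+2}{2s}<1. \tag{5.1}$$

## 5.2 Consistency and the Optimal Rate

**Theorem 5.1** *Let $\omega_n=n^{-1/2}N_d^{1/2-a}$. Along any sequence of distributions satisfying Assumptions A–D and L with $N_1\to\infty$,*

$$\|\hat h-h_0\|_2=O_p\left(n^{-s/(2s+d)}+\omega_n\right),\qquad\|\hat g-g_0\|_\circ=O_p\left(r_n+\omega_n/\rho_1\right).$$

*In particular, if (5.1) holds and $a=1/2$, then*

$$\|\hat h-h_0\|_2=O_p\left(n^{-s/(2s+d)}\right),\qquad\|\hat g-g_0\|_\circ=O_p(r_n).$$

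Since the sequence is arbitrary, the bounds are uniform over the class. The lower bound holds separately for each design.

**Theorem 5.2** *Fix $n$, and fix any reduced form and distribution of $(z,v)$ allowed by Assumptions B, C and L. Let $\eta$ be standard normal and independent of $(z,v)$. There is a constant $c>0$, depending only on $(d,s,b,B)$, such that every estimator $\tilde g$ satisfies*

$$\sup_{\|g_0\|_{H^s}\le B,\ \|\lambda_0\|_{H^s}\le B}\Pr\left[\|\tilde g-g_0\|_\circ\ge c\,r_n\right]\ge\frac18.$$

Thus $r_n$ is the minimax rate under (5.1). From (3.1), $r_n^2\ge\min\{1,1/N_1\}$ and $V_n(J)\le2J^d/N_1$. Under (5.1), therefore, $g_0$ can be estimated uniformly consistently if and only if $N_1\to\infty$. The next result evaluates the rate.

**Corollary 5.3** *Suppose $N_1\to\infty$.*

*(a) If $N_j\asymp N$ for $j\le q$ and $N_j\asymp n$ for $j>q$, then*

$$r_n\asymp n^{-s/(2s+d)}+\begin{cases}N^{-1/2},&q=1,\\(\log N/N)^{1/2},&q=2,\\N^{-s/(2s+q-2)},&q\ge3.\end{cases}$$

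*In this case the order of the lower bound is unchanged if $g_0$, $\lambda_0$ and their derivatives up to order $s$ must also be continuous and bounded by $B$.*

*(b) In general, $\bar r_n\lesssim r_n\lesssim\bar r_n\sqrt{\log n}$, where*

$$\bar r_n=n^{-\frac s{2s+d}}+N_1^{-\frac12}+\sum_{j=2}^d\min\left\{N_j^{-\frac s{2s+j-1}},\ (N_{j-1}N_j)^{-\frac s{2(2s+j-2)}}\right\}.$$

**Remarks:** 1. Han's setting is $q=d$ and $N=n^{1-2\delta}$. For $d\ge3$ and under (5.1), the optimal rate is

$$n^{-s/(2s+d)}+n^{-(1-2\delta)s/(2s+d-2)}.$$

For every $d$ and every $0<\delta<1/2$, $r_n$ is smaller than (1.1) by a power of $n$. The last statement of Corollary 5.3(a) shows that the rate is also sharp under Han's form of the smoothness condition.

2. The improvement does not depend on (5.1). If $s>d$ and $\gamma<s_1/(2s_1+d_z)$, Assumption D admits some $a>s_1/(2s_1+d_z)$. In Han's setting the extra term is then $\omega_n/\rho_1=N^{-a}\le n^{\delta-a}$, which is smaller than the first-stage term of (1.1). At the series lengths that yield (1.1), Han's own Assumption D forces $8d/(2s+d)<s_1/(2s_1+d_z)$. This implies both of our inequalities.

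3. The bound (1.1) suggests that any $\delta>0$ slows estimation, and that the best amount of smoothing does not depend on $\delta$. The optimal rate behaves differently. In Remark 1, Stone's (1982) regression rate is attained exactly when $\delta\le1/(2s+d)$. Beyond that point $J_n\asymp N^{1/(2s+d-2)}$, so weaker instruments call for more smoothing.

4. Under (5.1) the rate for $h_0$ is optimal by Stone (1982), since $\lambda_0=0$ is allowed. Weak instruments affect only the rate at which $h_0$ can be split into its two components.

# 6 Conclusions

Under the stated support, rank and smoothness conditions, the difficulty of estimating $g_0$ is given by (3.1). Two designs with the same smallest concentration parameter can have rates that differ by a power of $n$. A diagnostic based on that parameter alone therefore does not describe nonparametric precision.

We have not found the optimal rate when (5.1) fails. We have also not treated the uniform norm, unknown smoothness, or inference.

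# 7 Appendix

The constant $C$ depends only on $(d,d_z,s,s_1,a,b,B)$ and may change between uses. We abbreviate "with probability approaching one" to w.p.a.1. Sections 7.1 and 7.2 maintain the assumptions of Theorem 5.1 and take $n$ large. Note that $\gamma<1/2$ means $s>1+d/2$.

We use the Bramble–Hilbert lemma together with Sobolev's inequality (Brenner and Scott (2008, Chapter 4)). If $Q\subset\mathbb R^m$ is a ball or cube of diameter $t$ and $f\in H^s(Q)$, there is a polynomial $p$ of degree less than $s$ such that

$$\|f-p\|_{L^2(Q)}\le Ct^s\|f\|_{H^s(Q)},\qquad\sup_Q|\nabla^l(f-p)|\le Ct^{s-l-m/2}\|f\|_{H^s(Q)}\quad(l<s-m/2). \tag{7.1}$$

## 7.1 Key Lemmas on the Weak Instrument Effect

For $\theta=(G,\Lambda)\in\mathbb H=H^s\times H^s$, define

$$f(v,u)=G(\mu+v+Au)+\Lambda(v),\qquad F(v)=\|f(v,\cdot)\|_{L^2(\mathbb B_b)},\qquad\mathcal E(\theta)=\|F\|_{L^2(\mathcal V)}.$$

Let $\bar\Lambda$ be the Lebesgue average of $\Lambda$ over $\mathcal V$.

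**Lemma 7.1** *If $v,v'\in\mathcal V$ and $|A^{-1}(v-v')|\le bM$ for an integer $M\ge1$, then*

$$|\Lambda(v)-\Lambda(v')|\le C\sum_{l=0}^MF\left(v+\tfrac lM(v'-v)\right).$$

**Proof:** Let $M=1$ and $u_0=A^{-1}(v-v')/2$. For every $u$,

$$\Lambda(v)-\Lambda(v')=f(v,u-u_0)-f(v',u+u_0),$$

because the two arguments of $G$ coincide. Average over $u\in\mathbb B_{b/2}$ and apply Cauchy–Schwarz. For general $M$, divide the segment, which lies in $\mathcal V$, into $M$ equal parts. □

Let $\mathcal V_J=\mathcal V+\mathbb B_{b/J}$. Suppose $w=v+e$ with $v\in\mathcal V$ and $|e|\le b/J$. The argument of $\Lambda$ in (4.1) is then $(1-1/J)v+\{t+(J-1)e\}/J$. It lies in $\mathcal V$ because $|t+(J-1)e|\le2b$. Hence, for $w\in\mathcal V_J$,

$$S_J\Lambda(w)=\int_{\mathcal V}K_J(w,v)\Lambda(v)\,dv,\qquad|K_J(w,v)|\le CJ^d\,1\{|w-v|\le C/J\}. \tag{7.2}$$

In particular, $S_J:L^2(\mathcal V)\to L^2(\mathcal V_J)$ has norm at most $C$. By (4.1), it reproduces polynomials of degree less than $s$. Applying (7.1) on cubes of side $C/J$ with bounded overlap gives

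$$\|S_J\lambda_0-\lambda_0\|_{L^2(\mathcal V_J)}\le CJ^{-s}. \tag{7.3}$$

The next lemma is the source of the sum in (3.1). Its first step adapts the telescoping argument for Poincaré inequalities on doubling spaces; see Hajłasz and Koskela (2000).

**Lemma 7.2** *Let $J\ge2$. For all $\theta\in\mathbb H$:*

*(a) $\|S_J\Lambda-\bar\Lambda\|_{L^2(\mathcal V_J)}\le C\mathcal E(\theta)/\rho_1$.*

*(b) $|S_J\Lambda(w)-\bar\Lambda|\le\sigma_J(w)\mathcal E(\theta)$ on $\mathcal V_J$, where $\sigma_J$ does not depend on $\theta$ and $\int_{\mathcal V_J}\sigma_J^2\le CnV_n(J)$.*

**Proof:** For $v\in\mathcal V$ and $m\ge0$, define the convex set

$$D_m(v)=\{v'\in\mathcal V:|A^{-1}(v'-v)|\le b2^m\}.$$

Let $P_m$ be the operator that averages over $D_m(v)$, with kernel $\pi_m(v,v')=1\{v'\in D_m(v)\}/|D_m(v)|$.

Shrinking toward $v$ by one half maps $D_{m+1}(v)$ into $D_m(v)$, so $|D_{m+1}(v)|\le2^d|D_m(v)|$. If $v'\in D_m(v)$, then $D_m(v')\subset D_{m+1}(v)$. Therefore $\pi_m(v,v')\le2^d\pi_m(v',v)$, and Schur's test gives $\|P_m\|\le2^{d/2}$ on $L^2(\mathcal V)$. Let $m_*$ be the least integer with $b2^{m_*}\ge2B/\rho_1$. Then $P_{m_*}\Lambda=\bar\Lambda$ and $2^{m_*}\le C/\rho_1$.

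*A pointwise bound.* Lemma 7.1 gives $|\Lambda-P_0\Lambda|\le C(F+P_0F)$. For $m\ge1$, let $X$ and $X'$ be independent and uniform on $D_m(v)$. Any fixed convex combination of them lies in $D_m(v)$ and has density at most $2^d/|D_m(v)|$, since one of the weights is at least one half. Lemma 7.1 with $M=2^{m+1}$ thus gives

$$|P_{m-1}\Lambda(v)-P_m\Lambda(v)|\le2^dE|\Lambda(X)-\Lambda(X')|\le C2^mP_mF(v).$$

Summing over $m$,

$$|\Lambda-\bar\Lambda|\le C\Big(F+\sum_{m=0}^{m_*}2^mP_mF\Big)\quad\text{on }\mathcal V. \tag{7.4}$$

Taking $L^2$ norms and applying $S_J$ proves (a).

*Duality.* For $l\le m$, the kernel of $P_lP_m^*$ satisfies

$$\int\pi_l(v,t)\pi_m(v',t)\,dt\le\frac{1\{v\in D_{m+1}(v')\}}{|D_m(v')|}\le2^d\pi_{m+1}(v',v).$$

Hence, for nonnegative $\phi\in L^2(\mathcal V)$,

$$\Big\|\sum_{m=0}^{m_*}2^mP_m^*\phi\Big\|^2\le2\sum_{l\le m\le m_*}2^{l+m}\langle\phi,P_lP_m^*\phi\rangle\le C\sum_{m=1}^{m_*+1}4^m\langle\phi,P_m\phi\rangle.$$

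Integrate (7.4) against $\phi_w=|K_J(w,\cdot)|$ and apply Cauchy–Schwarz. This gives the pointwise inequality in (b), with

$$\sigma_J(w)^2=C\Big\{\|\phi_w\|^2+\sum_{m=1}^{m_*+1}4^m\langle\phi_w,P_m\phi_w\rangle\Big\}.$$

*Counting.* By (7.2), $\int_{\mathcal V_J}\phi_w(v)\phi_w(v')\,dw\le CJ^d1\{|v-v'|\le C/J\}$. Thus $\int\|\phi_w\|^2dw\le CJ^d$, and

$$\int_{\mathcal V_J}\langle\phi_w,P_m\phi_w\rangle\,dw\le CJ^d\int_{\mathcal V}\frac{|D_m(v)\cap\mathbb B(v,C/J)|}{|D_m(v)|}\,dv. \tag{7.5}$$

Use the left singular vectors of $A$ as axes, and put $\ell_j=2^m\rho_j$. The numerator in (7.5) is at most $C\prod_j\min\{1/J,\ell_j\}$.

Cut $\mathcal V$ by a grid of boxes with sides $b\ell_j/\sqrt d$. Each piece is contained in $D_m(v)$ for each of its points $v$. So $\int_{\mathcal V}|D_m(v)|^{-1}dv$ is at most the number of pieces, which is at most $C\prod_j(1+1/\ell_j)$. It follows that (7.5) is bounded by

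$$C\prod_j\left(1+\min\{J,1/\ell_j\}\right)\le C\,\#\left\{k\in\{0,\dots,J-1\}^d:\ 2^m\max_j\rho_jk_j\le1\right\}.$$

Multiply by $4^m$ and sum over $m\le m_*+1$. An index $k\ne0$ contributes at most $C/\sum_j\rho_j^2k_j^2$. The index $k=0$ contributes at most $C/\rho_1^2$, which is the bound for $k=(1,0,\dots,0)$. Together with the term $CJ^d$, the total is at most $CnV_n(J)$. □

**Lemma 7.3** *Let $e$ be a unit vector with $|A^{-1}e|\le C/\rho_j$. At every $v$ within distance $n^{-1/(2s)}$ of $\mathcal V$,*

$$\rho_j|e'\nabla\Lambda(v)|\le CN_j^\gamma\left\{\mathcal E(\theta)+n^{-1/2}\|\Lambda\|_{H^s}\right\}.$$

**Proof:** Put $t=N_j^{-1/(2s)}\in[n^{-1/(2s)},1]$. Let $v^\circ$ be the point of $\mathcal V$ nearest to $v$, and let $v_*=(1-t)v^\circ$. Then $\mathbb B(v_*,2bt)\subset\mathcal V$ and $|v-v_*|\le Ct$. Lemma 7.1, with $M\le C/\rho_j$, gives

$$\|\Lambda(\cdot+bte)-\Lambda\|_{L^2(\mathbb B(v_*,bt))}\le C\mathcal E(\theta)/\rho_j.$$

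Every polynomial $p$ of degree less than $s$ satisfies

$$t^{1+d/2}\sup_{\mathbb B(v_*,Ct)}|e'\nabla p|\le C\|p(\cdot+bte)-p\|_{L^2(\mathbb B(v_*,bt))}.$$

To see this, translate, rotate and rescale. The two sides become fixed seminorms on a finite-dimensional space. They have the same null space, since a polynomial that is periodic in a direction is constant in that direction.

Take $p$ from (7.1), applied to $\Lambda$ on $\mathbb B(v_*,Ct)$. Then

$$|e'\nabla\Lambda(v)|\le Ct^{-1-d/2}\left\{\mathcal E(\theta)/\rho_j+t^s\|\Lambda\|_{H^s}\right\}.$$

Finally, $t^{-1-d/2}=N_j^\gamma$ and $\rho_jt^s=n^{-1/2}$. □

## 7.2 Sampling Error and Generated Regressors

Give $\mathbb R^n$ the norm $\|Y\|_n^2=n^{-1}\sum_iY_i^2$. Using the true errors $v_i$, define

$$T\theta=(G(x_i)+\Lambda(v_i))_{i\in I_{d+1}},\qquad\|\theta\|_{(\tau)}^2=\|T\theta\|_n^2+\tau\|\theta\|_{\mathbb H}^2.$$

Let $\mathbb H_\tau$ be $\mathbb H$ with this Hilbert norm. Let $\iota\theta=G(x)+\Lambda(v)$, measured in $\|\cdot\|_2$.

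Part (a) of the next lemma is a sampling inequality of the kind in Narcowich, Ward and Wendland (2005). Part (b) uses the effective dimension argument of Caponnetto and De Vito (2007).

**Lemma 7.4** *(a) W.p.a.1, $\mathcal E(\theta)\le C\|\theta\|_{(1/n)}$ for all $\theta$.*

*(b) As an operator on $\mathbb H_{\tau_*}$, $\iota$ has norm $O_p(1)$ and squared Hilbert–Schmidt norm $O_p(n\tau_*)$.*

**Proof:** (a) By Assumptions B and L, the law of $(v,\tilde\Pi(z))$ dominates a constant multiple of Lebesgue measure on the convex set $\mathcal S=\mathcal V\times\mathbb B_b$. Thin the sample independently, so that the retained points have exactly this uniform intensity.

Put $t=n^{-1/(2s)}$, and consider the grid cubes $Q\subset\mathcal S$ of side $t$. There are at most $Ct^{-2d}$ of them, and $nt^{2d}=n^{1-d/s}$ is a positive power of $n$. On each cube, apply Bernstein's inequality to the entries of the Gram matrix of an orthonormal polynomial basis. By a union bound, w.p.a.1,

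$$C^{-1}\int_Qp^2\le\frac1n\sum_{\text{retained points in }Q}p^2\le C\int_Qp^2$$

for all $Q$ and all $p$ of degree less than $s$. In particular, each cube holds at most $Cnt^{2d}$ retained points.

Shrinking $\mathcal S$ toward the origin shows that the concentric cubes $Q^*$ of side $Ct$ cover $\mathcal S$. They have bounded overlap. Approximate $f$ on $Q^*$ by (7.1), with $m=2d<2s$, and use $\int_{Q^*}p^2\le C\int_Qp^2$. This gives

$$\int_{Q^*}f^2\le\frac Cn\sum_{\text{retained points in }Q}f^2+Ct^{2s}\|f\|_{H^s(Q^*)}^2.$$

Now sum over $Q$. We have $f(v_i,\tilde\Pi(z_i))=(T\theta)_i$ and $t^{2s}=1/n$. Since $\|A\|\le1$, the $H^s$ norm of $f$ on a fixed bounded set is at most $C\|\theta\|_{\mathbb H}$. This proves (a).

(b) Both $x$ and $v$ have bounded densities and bounded supports. By piecewise polynomial approximation and (7.1), the $k$th singular value of $\iota$ on $\mathbb H$ is at most $Ck^{-s/d}$.

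On $\mathbb H$, let $\Gamma=\iota^*\iota$ and $\hat\Gamma=T^*T$. The latter is an average of bounded i.i.d. rank-one operators with mean $\Gamma$. Hence

$$E\left\|(\Gamma+t)^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+t)^{-1/2}\right\|_{HS}^2\le\frac C{nt}\operatorname{tr}\{\Gamma(\Gamma+t)^{-1}\}\le Cn^{-1}t^{-1-d/(2s)}.$$

Take $t=M\tau_*$ with $M\ge1$. With probability at least $1-C/M$, we obtain $\Gamma\le2(\hat\Gamma+t)\le2M(\hat\Gamma+\tau_*)$. So $\|\iota\|=O_p(1)$ on $\mathbb H_{\tau_*}$.

The singular values of $\iota$ on that space are at most $\min\{\|\iota\|,C\tau_*^{-1/2}k^{-s/d}\}$. Their squares sum to $O_p(\tau_*^{-d/(2s)})=O_p(n\tau_*)$. □

Let $\mathcal F$ be generated by block $I_0$, the instruments in $I_1,\dots,I_d$, and the pairs $(x_i,z_i)$ in $I_{d+1}$ and $I_{d+2}$. Write

$$\hat\Pi_j-e_j'\Pi_0=\beta_j+\xi_j,$$

where $\xi_j$ is the least squares fit to $(e_j'v_i)_{i\in I_j}$ and $\beta_j$ is $\mathcal F$-measurable. Given $\mathcal F$, the functions $\xi_1,\dots,\xi_d$ and the errors $\eta_i$ in the last two blocks are independent and centered. Put

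$$\alpha_j=N_j^{-(a+\gamma)/2},\qquad\Omega_j=\{\|\xi_j\|_\infty\le\rho_j\alpha_j\},\qquad\Omega=\bigcap_j\Omega_j,\qquad\zeta_{ji}=e_j'\nabla\lambda_0(v_i)\,\xi_j(z_i).$$

Assumption D implies

$$N_j^{-a}\le\alpha_j,\qquad\alpha_jN_j^\gamma\to0,\qquad\rho_j\alpha_j\le n^{-(a+\gamma)/2}=o(n^{-1/(2s)}),\qquad\rho_jN_j^{-a}\le\omega_n. \tag{7.6}$$

**Lemma 7.5** *On an $\mathcal F$-measurable event of probability approaching one, the following hold for all $j$.*

*(a) $\hat N_j\asymp N_j$, $|A'e_j|\le C\rho_j$, and $|A^{-1}e_j|\le C/\rho_j$.*

*(b) $\|\beta_j\|_\infty\le C\rho_jN_j^{-a}$. On each of the last two blocks, the vector $\zeta_j=(\zeta_{ji})_i$ satisfies $\operatorname{var}(\zeta_j|\mathcal F)\le CI$.*

*Moreover, $\Pr[\Omega]\to1$. On the intersection of the two events, for all $i$ in the last two blocks,*

$$\Big|\lambda_0(v_i)-\lambda_0(\hat v_i)-\sum_j\zeta_{ji}\Big|\le C\omega_n. \tag{7.7}$$

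**Proof:** (a) Under the uniform distribution on $\mathcal Z$, the covariance matrix of $\tilde\Pi$ has eigenvalues in $[1/C,C]$, by Assumptions B, C and L. Apply $x\mapsto A^{-1}(x-\mu)$ to the averages in Step 1. The resulting step function differs uniformly from $\tilde\Pi$ by at most $C/m_0+O_p(N_1^{-1/2})$. For a large constant $m_0$, it follows that $C^{-1}AA'\le\hat\Sigma\le CAA'$ w.p.a.1. Comparing the eigenvalues, the quadratic forms at $e_j$, and the inverse quadratic forms at $e_j$ gives the three claims.

(b) Condition on $I_0$, and use a Lebesgue-orthonormal basis on each cube of Step 2. The total number of terms is $L_j\asymp N_j^{ad_z/s_1}$, with $ad_z/s_1<1-a-\gamma$. By Bernstein's inequality, the Gram matrices on $I_j$, $I_{d+1}$ and $I_{d+2}$ have eigenvalues in $[1/C,C]$ w.p.a.1. The least squares projection is then bounded in the uniform norm, cube by cube. The derivatives of order $s_1$ of $e_j'\Pi_0$ are bounded by $C|A'e_j|$, so

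$$\|\beta_j\|_\infty\le C\rho_jm_j^{-s_1}\le C\rho_jN_j^{-a}.$$

The coefficient vector of $\xi_j$ has conditional variance at most $(C/n)I$. With the Gram matrix bounds and the boundedness of $\nabla\lambda_0$, this gives $\operatorname{var}(\zeta_j|\mathcal F)\le CI$.

Each coefficient of $\xi_j$ is a weighted sum of bounded, independent, centered variables, with squared weights summing to at most $C/n$. Hoeffding's inequality and a union bound give

$$\|\xi_j\|_\infty=O_p\left(\sqrt{L_j\log(2L_j)/n}\right)=O_p\left(\rho_jN_j^{-(1-ad_z/s_1)/2}\sqrt{\log N_j}\right)=o_p(\rho_j\alpha_j).$$

Hence $\Pr[\Omega]\to1$.

By Sobolev's inequality, $\nabla\lambda_0$ is Hölder with exponent $1-2\gamma$, because $s-1-d/2=s(1-2\gamma)$. The left side of (7.7) is therefore at most

$$C\sum_j\left\{\|\beta_j\|_\infty+(\rho_j\alpha_j)^{2-2\gamma}\right\}.$$

Since $(a+\gamma)(1-\gamma)\ge a$, each summand is at most $C\rho_jN_j^{-a}\le C\omega_n$. □

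From now on we work on the $\mathcal F$-measurable events of Lemmas 7.4(a) and 7.5.

**Lemma 7.6** *Let $\tau\ge1/n$. There is a random $W\in\mathbb H$ such that $\hat\theta_\tau-(g_0,\lambda_0)=W+\Delta$, with*

$$\|\Delta\|_{(\tau)}\le C(\sqrt\tau+\omega_n)\ \text{ on }\Omega,\qquad E[\ell(W)^2|\mathcal F]\le C\|\ell\|^2/n.$$

*The second inequality holds for every $\mathcal F$-measurable bounded linear functional $\ell$ on $\mathbb H_\tau$.*

**Proof:** All operator norms and adjoints refer to $\mathbb H_\tau$ and $\|\cdot\|_n$. Let $\theta_0=(g_0,\lambda_0)$. Consider an operator $U:\mathbb H_\tau\to\mathbb R^n$ with $\|U-T\|\le1/2$. The minimizer of $\|Y-U\theta\|_n^2+\tau\|\theta\|_{\mathbb H}^2$ is $R_UY$, where

$$R_U=M_U^{-1}U^*,\qquad M_U=U^*U+I-T^*T.$$

The triangle inequality gives $M_U\ge I/4$. Also, $R_UU\theta_0-\theta_0=-M_U^{-1}(I-T^*T)\theta_0$. For any two such operators, it follows that

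$$\|R_U\|\le C,\qquad\|R_U-R_{U'}\|\le C\|U-U'\|,\qquad\|R_UU\theta_0-\theta_0\|_{(\tau)}\le C\sqrt\tau. \tag{7.8}$$

Let $\hat T$ be $T$ with $v_i$ replaced by $\hat v_i=v_i-\sum_l(\beta_l+\xi_l)(z_i)e_l$. Let $T_j$ be $T$ with $v_i$ replaced by $\hat v_i+\xi_j(z_i)e_j$. Neither $T_j$ nor the event $\Omega_{-j}=\bigcap_{l\ne j}\Omega_l$ involves $\xi_j$.

By (7.6), the perturbed points lie within $n^{-1/(2s)}$ of $\mathcal V$, on $\Omega$ and $\Omega_{-j}$ respectively. On that convex neighborhood, Lemmas 7.3, 7.4(a) and 7.5(a) give $\rho_l|e_l'\nabla\Lambda|\le CN_l^\gamma\|\theta\|_{(\tau)}$. By the mean value theorem, $\|\hat T-T\|$ on $\Omega$ and $\|T_j-T\|$ on $\Omega_{-j}$ are at most $C\sum_l\alpha_lN_l^\gamma=o(1)$. Likewise,

$$\|\hat T-T_j\|\le C\alpha_jN_j^\gamma\quad\text{on }\Omega.$$

Define

$$W=1_\Omega R_{\hat T}\eta+\sum_j1_{\Omega_{-j}}R_{T_j}\zeta_j.$$

On $\Omega$, (7.7) shows that the outcome vector equals $\hat T\theta_0+\eta+\sum_j\zeta_j$ plus a vector of norm at most $C\omega_n$. Furthermore,

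$$\|(R_{\hat T}-R_{T_j})\zeta_j\|_{(\tau)}\le C\alpha_jN_j^\gamma\cdot\rho_j\alpha_j=C\rho_jN_j^{-a}\le C\omega_n.$$

Together with (7.8), this bounds $\Delta$.

Each of the $d+1$ terms of $\ell(W)$ has the form $n^{-1}\psi'X$, where $X$ is $\eta$ or $\zeta_j$ and $\|\psi\|_n\le C\|\ell\|$. Given $\mathcal F$, the vector $X$ is centered, is independent of $\psi$, and has variance at most $CI$. Each term thus has conditional second moment at most $C\|\ell\|^2/n$. □

## 7.3 Proofs of the Rates (Section 5.2)

**Proof of Theorem 5.1:** *The regression function.* Apply Lemma 7.6 with $\tau=\tau_*$. Summing its variance bound over the coordinates of $\iota W$ in an orthonormal basis gives

$$E[\|\iota W\|_2^2|\mathcal F]\le C\|\iota\|_{HS}^2/n.$$

Lemma 7.4(b) now yields $\|\hat h-h_0\|_2=O_p(\sqrt{\tau_*}+\omega_n)$.

*The control function.* Write $J=\hat J$, which is $\mathcal F$-measurable. By Lemma 7.5(a) and (3.2), we have $J\to\infty$, $J\le Cn^{1/(2s+d)}$, and $J^{-2s}+V_n(J)\le Cr_n^2$.

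Apply Lemma 7.6 with $\tau=1/n$, and let $\Lambda_W$ and $\Lambda_\Delta$ be the second components of $W$ and $\Delta$. By Lemmas 7.2(b) and 7.4(a), the functional $\theta\mapsto S_J\Lambda(w)-\bar\Lambda$ has norm at most $C\sigma_J(w)$. Hence

$$E\left[\|S_J\Lambda_W-\bar\Lambda_W\|_{L^2(\mathcal V_J)}^2\,\middle|\,\mathcal F\right]\le\frac Cn\int_{\mathcal V_J}\sigma_J^2\le CV_n(J).$$

By Lemmas 7.2(a) and 7.4(a), and since $n^{-1/2}\le\omega_n$,

$$\|S_J\Lambda_\Delta-\bar\Lambda_\Delta\|_{L^2(\mathcal V_J)}\le C\omega_n/\rho_1\quad\text{on }\Omega.$$

Add the bias (7.3) and subtract averages over $\mathbb B_b$. With $c_0$ the average of $\lambda_0$ over $\mathbb B_b$, we obtain

$$\|\hat\lambda-\lambda_0+c_0\|_{L^2(\mathcal V_J)}=O_p(r_n+\omega_n/\rho_1). \tag{7.9}$$

*The structural function.* For $i\in I_{d+2}$, (7.7) gives, on $\Omega$,

$$y_i-\hat\lambda(\hat v_i)=g_0(x_i)+c_0+\eta_i+\sum_j\zeta_{ji}+\varrho_i,\qquad|\varrho_i|\le C\omega_n+|(\hat\lambda-\lambda_0+c_0)(\hat v_i)|.$$

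Given the earlier blocks, $\hat v_i$ has density at most $B$. W.p.a.1 its support lies in $\mathcal V_J$, because $\|\hat\Pi-\Pi_0\|_\infty\le n^{-1/(2s)}\le b/J$. Markov's inequality and (7.9) give $\|\varrho\|_n=O_p(r_n+\omega_n/\rho_1)$.

Let $\tilde TG=(G(x_i))_{i\in I_{d+2}}$. Lemma 7.4(b) and (7.8) apply to $\tilde T$ with the component $\Lambda$ suppressed. On the support of $x$, the function $g_0+c_0$ agrees with some $G_0$ satisfying $\|G_0\|_{H^s}\le C$. Thus

$$\hat g-G_0=(R_{\tilde T}\tilde TG_0-G_0)+R_{\tilde T}\Big(\eta+\sum_j\zeta_j\Big)+R_{\tilde T}\varrho.$$

In $\|\cdot\|_2$, the first term is $O_p(\sqrt{\tau_*})$ and the third is $O_p(\|\varrho\|_n)$. The operator $R_{\tilde T}$ is $\mathcal F$-measurable, and $\eta+\sum_j\zeta_j$ is conditionally centered with variance at most $CI$. The Hilbert–Schmidt bound therefore shows that the second term is $O_p(\sqrt{\tau_*})$. Since $\sqrt{\tau_*}\le Cr_n$ by (3.2), the bound for $\hat g$ follows.

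When $a=1/2$, we have $\omega_n=n^{-1/2}$ and $\omega_n/\rho_1=N_1^{-1/2}\le r_n$. □

**Proof of Theorem 5.2:** We use Assouad's hypercube method (Tsybakov (2009, Chapter 2)).

If $|\tilde\Pi(z)|\le b$ and $|x-\mu|\le b$, then $x-\Pi_0(z)\in\mathcal V$. By Assumptions B and L, the density of $x$ is therefore at least $1/C$ on $\mathbb B(\mu,b)$. Choose a cube $Q$ of side $b/\sqrt d$ in this ball, with axes along the left singular vectors of $A$.

Let $\mathbb B^*$ be a ball of radius $C$ containing $\mu+v+tA\tilde\Pi(z)$ for all $v\in\mathcal V$, $z\in\mathcal Z$ and $t\in[0,1]$. The conditional density of $v$ is bounded, so every smooth $\phi$ satisfies

$$E\{\phi(x)-\phi(\mu+v)\}^2\le C\min\Big\{\|\phi\|_{L^2(\mathbb B^*)}^2,\ \sum_j\rho_j^2\|\partial_j\phi\|_{L^2(\mathbb B^*)}^2\Big\}. \tag{7.10}$$

The second bound follows by integrating the gradient along the segment from $\mu+v$ to $x$.

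Put $J=J_n+1$. For $k\in\{0,\dots,J-1\}^d\setminus\{0\}$, let $\phi_k$ be the tensor cosine of frequency $k$, normalized in $L^2(Q)$. Extend it by the same formula, and multiply it by a fixed smooth cutoff equal to one on $\mathbb B^*$. Let $\nu_k$ be the summand in (3.1). For a small constant $\epsilon>0$ and signs $\sigma_k=\pm1$, define

$$t_k^2=\frac{\epsilon^2\nu_kJ^{-2s}}{V_n(J)},\qquad g_\sigma=\sum_k\sigma_kt_k\phi_k,\qquad\lambda_\sigma(v)=-g_\sigma(\mu+v).$$

Then $\sum_kt_k^2=\epsilon^2J^{-2s}$. Also, $t_k^2\le\epsilon^2\nu_k$, because $V_n(J)>J^{-2s}$. By periodicity and Parseval's identity, both functions have $H^s$ norm at most $C\epsilon$, which is at most $B$ for small $\epsilon$.

By (7.10), the Kullback–Leibler divergence between two samples whose signs differ only at $k$ is

$$2nt_k^2E\{\phi_k(x)-\phi_k(\mu+v)\}^2\le Ct_k^2\min\Big\{n,\sum_jN_jk_j^2\Big\}\le C\epsilon^2.$$

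For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$.

Given $\tilde g$, let $\hat\sigma_k$ be the sign of $\int_Q\tilde g\phi_k$, and put $Z=\sum_kt_k^21\{\hat\sigma_k\ne\sigma_k\}$. On $Q$, the $\phi_k$ are orthonormal and orthogonal to constants. Hence $\|\tilde g-g_\sigma\|_\circ^2\ge Z/C$.

Under uniformly random signs, $EZ\ge\frac14\sum_kt_k^2$. Since $Z\le\sum_kt_k^2$, we have $Z\ge\frac18\sum_kt_k^2$ with probability at least $1/8$. The same then holds for some fixed $\sigma$. By (3.2), $\sum_kt_k^2\asymp r_n^2$. □

**Proof of Corollary 5.3:** When $V_n$ is comparable to a finite sum of nondecreasing functions, each can be balanced against $J^{-2s}$ separately. Taking the smallest of the resulting values of $J$ shows that the rates add, up to constants.

(a) A term of (3.1) with $k_j\ne0$ for some $j>q$ is of order $1/n$. Hence, for $J\ge2$,

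$$V_n(J)\asymp\frac{J^d}n+\frac1N\sum_{k\in\{0,\dots,J-1\}^q\setminus\{0\}}|k|^{-2}.$$

The last sum is of order $1$, $\log J$ and $J^{q-2}$ for $q=1$, $q=2$ and $q\ge3$, respectively. This gives the formula.

For the bounded derivative class, repeat the proof of Theorem 5.2 with the following families. In each case, the derivatives up to order $s$ are bounded by $C\epsilon$, and (7.10) bounds the divergences by $C\epsilon^2$.

- For $q\le2$, use cosines in the first $q$ coordinates, with $J\asymp N^{1/(2s+4)}$ and $t_k=\epsilon/(\sqrt N|k|)$. Then $\sum_kt_k^2$ is of order $1/N$ for $q=1$ and $\log N/N$ for $q=2$.
- For $q\ge3$, use $J^q$ disjoint translates of a smooth mean-zero bump of width of order $1/J$ in the first $q$ coordinates, normalized in $L^2(Q)$. Take $t_k=\epsilon J^{-s-q/2}$ and $J\asymp N^{1/(2s+q-2)}$. The divergences are at most $Ct_k^2NJ^2$, and $\sum_kt_k^2=\epsilon^2J^{-2s}$.
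- For the regression term, use such bumps in all $d$ coordinates, with $t_k=\epsilon J^{-s-d/2}$ and $J\asymp n^{1/(2s+d)}$. The divergences are at most $Cnt_k^2$.

(b) Let $J\ge2$, and let $U_j$ be the sum of $(\sum_lN_lk_l^2)^{-1}$ over the indices whose last nonzero coordinate is $j$. Then $V_n(J)\asymp J^d/n+\sum_jU_j$ and $U_1\asymp1/N_1$. For $j\ge2$, put

$$\bar U_j=\min\left\{J^{j-1}/N_j,\ J^{j-2}/\sqrt{N_{j-1}N_j}\right\}.$$

Dropping the first $j-2$ terms of the denominator and summing over $k_{j-1}$ gives

$$U_j\le CJ^{j-2}\sum_{k_j=1}^{J-1}\min\left\{\frac J{N_jk_j^2},\ \frac1{k_j\sqrt{N_{j-1}N_j}}\right\}\le C\bar U_j\log J.$$

For the reverse bound, keep only the indices with $k_j\le\kappa=\lceil(J-1)\sqrt{N_{j-1}/N_j}\rceil$. There are $J^{j-1}\kappa$ of them, and each denominator is at most $dN_j\kappa^2$. Thus $U_j\ge J^{j-1}/(dN_j\kappa)\ge\bar U_j/C$.

Balancing $J^d/n$, $1/N_1$ and each $\bar U_j$ against $J^{-2s}$ gives $\bar r_n^2$, up to constants. The balancing value of $J$ is at most $Cn$, so the logarithm costs at most a factor $C\log n$. □
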